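# AN ELLIPSOID-FREE PROOF OF THE RELAXATION COMPLEXITY BOUND FOR NONCONVEX QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xia showed that a quadratic function with $q$ negative eigenvalues can be minimized over a bounded, strictly feasible system of $m$ convex quadratic inequalities, up to $\varepsilon$ times its range, by solving $\lceil\sqrt{(m^2+m)q/\varepsilon}\,\rceil^q$ convex subproblems. We give a short, self-contained proof that needs no ellipsoidal approximation, barrier function or simultaneous diagonalization. It also removes the dependence on $m$: over any compact convex set with an interior point, $\lceil\sqrt{q/\varepsilon}\,\rceil^q$ convex quadratic minimizations suffice, after $q$ preliminary convex programs that do not depend on $\varepsilon$. As in the original result, arithmetic and convex minimization are taken to be exact.

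**Keywords.** Approximation algorithm; Difference-of-convex splitting; Global optimization; Low-rank nonconvexity.

**2020 Mathematics Subject Classification.** 90C20, 90C26.

## 1. Introduction

Consider the problem

$$
\begin{aligned}\text{(QCQP)}\quad \min\quad & f(x)=x^TGx+2g^Tx\\ \text{s.t.}\quad & x\in\Omega:=\left\{x\in\mathbb R^n:\ x^TA_ix+2a_i^Tx+\varsigma_i\le 0,\ i=1,\dots,m\right\},\end{aligned}
$$

where the symmetric matrix $G$ has exactly $q\ge1$ negative eigenvalues, counted with multiplicity, and every $A_i$ is symmetric and positive semidefinite. The set $\Omega$ is assumed to be bounded and to have an interior point. The problem is NP-hard even with $q=1$ and linear constraints [10].

Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $\Omega$, and put $\Delta=f_{\max}-f_{\min}$. Given $\varepsilon\in(0,1)$, a point $\hat x\in\Omega$ is an *$\varepsilon$-approximate solution* if

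$$
f(\hat x)-f_{\min}\le\varepsilon\Delta .
$$

The *relaxation complexity* [14] counts the convex subproblems solved to find such a point.

Vavasis treated linear constraints, first for concave objectives [11] and then for indefinite ones [12]. In the indefinite case, he places $\Omega$ between two concentric ellipsoids, diagonalizes $G$ and the ellipsoids simultaneously, and subdivides the $q$ concave coordinates. Zhang and Xia [14] carried this method over to (QCQP). If the outer ellipsoid is $\kappa$ times the inner one, the number of subproblems is

$$
N(\kappa):=\left\lceil \kappa\sqrt{q/\varepsilon}\,\right\rceil^q. \tag{1.1}
$$

Their main result [14, Corollary 3.1] is the dimension-free bound $N(\sqrt{m^2+m})$, which rests on the Dikin ellipsoid inclusions of [7, 13]. They also obtain $\kappa=(n+1)\sqrt n$ in general, and $\kappa=n$, $\sqrt n$ or $\sqrt m$ under further assumptions. The sharp Dikin inclusions of [15] allow $\kappa=m$. Del Pia's recent Turing-machine algorithm for linear constraints [6] likewise uses ellipsoidal rounding and an approximate simultaneous diagonalization.

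In this paper, we prove the bound $N(1)$ without approximating $\Omega$ at all. We write $G$ as a positive semidefinite matrix minus $q$ rank-one terms. We then exchange these terms, one at a time, for terms whose linear forms vary by at most $2\sqrt\Delta$ on $\Omega$. Each exchange is one convex program, and a grid search finishes the proof. The only tools are the spectral theorem, first-order optimality, and the midpoint identity for quadratics.

Several ingredients are known. Combining a grid with a lower bound on $\Delta$ from the curvature of $f$ follows Vavasis [11, 12]. Our subproblems come from the auxiliary-variable reformulation used in [3, 9]. The hidden convexity of a form with one negative eigenvalue is classical; see [2, 4, 8] for uses of it. The update in Lemma 2.1 is Wedderburn's rank reduction [5], and the freedom in choosing a difference-of-convex splitting is studied in [1]. What we add is the choice of the update from a longest chord of $\Omega$, measured by that one-negative-eigenvalue form, and its repetition for each of the $q$ terms.

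Section 2 constructs the splitting. Section 3 gives the algorithm and recovers the bounds of [14]. Section 4 concludes.

We write $A\succeq B$ when $A-B$ is positive semidefinite, and $e_j$ for the $j$-th unit vector. As in [14], arithmetic, eigenvalue computations and convex minimization are exact. Up to and including Theorem 3.1, $\Omega$ may be any compact convex subset of $\mathbb R^n$ with an interior point.

## 2. An exchange based splitting of the objective

Since $f$ is quadratic and $\Omega$ is convex, all $x,y\in\Omega$ satisfy

$$
-(y-x)^TG(y-x)=4f\!\left(\frac{x+y}{2}\right)-2f(x)-2f(y)\le4\Delta. \tag{2.1}
$$

We first handle a single negative term. For $H\succeq0$ and $v\in\mathbb R^n$, consider the convex program

$$
\max_{x,y\in\Omega,\ s\in\mathbb R}\left\{s:\ \sqrt{s^2+(y-x)^TH(y-x)}\le v^T(y-x)\right\}. \tag{2.2}
$$

Its feasible set is compact and nonempty. When $\Omega$ is given as in (QCQP), it is a second-order cone program.

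**Lemma 2.1.** *Suppose that $S:=H-vv^T$ is not positive semidefinite. Let $(\bar x,\bar y,w)$ solve (2.2), and put $d=\bar y-\bar x$. Then $w>0$ and $w^2=-d^TSd$. Moreover, the vector $c:=-Sd/w$ satisfies*

$$
S+cc^T\succeq0,\qquad c^T\bar x\le c^Tx\le c^T\bar x+w\quad\text{for all }x\in\Omega. \tag{2.3}
$$

*Proof.* Let $\varphi(x,y)=-(y-x)^TS(y-x)$. The constraint in (2.2) says that $s^2\le\varphi(x,y)$ and $v^T(y-x)\ge0$. The latter can always be arranged by swapping $x$ and $y$, which leaves $\varphi$ unchanged. Also, $\varphi$ takes a positive value on $\Omega\times\Omega$, because $S\not\succeq0$ and $\Omega$ has an interior point. Hence $w>0$, and $(\bar x,\bar y)$ maximizes $\varphi$ over $\Omega\times\Omega$ with value $w^2=-d^TSd$. In particular, $c^Td=w$.

The gradient of $\varphi$ at $(\bar x,\bar y)$ is $2w(-c,c)$. First-order optimality over the convex set $\Omega\times\Omega$ therefore gives $c^T\bar x\le c^Tx\le c^T\bar y=c^T\bar x+w$ for all $x\in\Omega$.

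Finally, $(S+cc^T)d=-wc+wc=0$. Since $v^Td\ge w>0$, every $u\in\mathbb R^n$ can be written as $u=p+\theta d$ with $v^Tp=0$. Then

$$
u^T(S+cc^T)u=p^T(S+cc^T)p=p^THp+(c^Tp)^2\ge0. \qquad\square
$$

Applying the lemma to each negative term in turn gives the splitting.

**Lemma 2.2.** *One eigenvalue decomposition and $q$ programs of the form (2.2) yield a splitting*

$$
G=H-\sum_{j=1}^q v_jv_j^T,\qquad H\succeq0, \tag{2.4}
$$

*and intervals $I_1,\dots,I_q$, of lengths $w_j\le2\sqrt\Delta$, such that $v_j^Tx\in I_j$ for all $x\in\Omega$ and all $j$.*

*Proof.* Start from the splitting (2.4) given by the eigenvalue decomposition of $G$. For $j=1,\dots,q$ in turn, use the current splitting to form

$$
S:=H-v_jv_j^T=G+\sum_{i\ne j}v_iv_i^T\succeq G.
$$

The $q$-dimensional negative eigenspace of $G$ contains a nonzero vector $u$ orthogonal to the $q-1$ vectors $v_i$, $i\ne j$. Thus $u^TSu=u^TGu<0$, and Lemma 2.1 applies with $v=v_j$. Make the exchange

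$$
H\leftarrow S+cc^T,\qquad v_j\leftarrow c,
$$

and set $w_j=w$ and $I_j=[c^T\bar x,\ c^T\bar x+w]$. By (2.3), the splitting (2.4) remains valid and $v_j^Tx\in I_j$ on $\Omega$. The other vectors $v_i$ are unchanged, so the intervals found earlier remain valid. Lastly, $S\succeq G$ and (2.1) give

$$
w_j^2=-d^TSd\le-d^TGd\le4\Delta. \qquad\square
$$

**Remark 2.3.** The initial splitting alone would not do. Take $f(x)=x_2^2-x_1^2$ on $\{x:\ |x_1+x_2|\le1,\ |x_1-x_2|\le\eta\}$ with small $\eta>0$. Then $\Delta=2\eta$, whereas the concave coordinate $x_1$ ranges over an interval of length $1+\eta$. One exchange reduces this length to $2\sqrt\eta$.

## 3. An ellipsoid-free approximation algorithm

Take the splitting of Lemma 2.2 and let $t=\lceil\sqrt{q/\varepsilon}\,\rceil$. Cut each $I_j$ into $t$ equal pieces, let $Z_j$ be the set of their midpoints, and put $Z=Z_1\times\dots\times Z_q$. For each of the $t^q$ points $z\in Z$, compute a solution $x_z$ of

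$$
(\mathrm P_z)\qquad \min_{x\in\Omega}\ F_z(x):=f(x)+\sum_{j=1}^q\left(v_j^Tx-z_j\right)^2 .
$$

By (2.4), the quadratic part of $F_z$ is $x^THx$, so $(\mathrm P_z)$ is convex. The output $\hat x$ is a point $x_z$ with the least value of $f$.

**Theorem 3.1.** *Let $\Omega$ be compact and convex with an interior point, and let $G$ have exactly $q\ge1$ negative eigenvalues. After the preprocessing of Lemma 2.2, which does not depend on $\varepsilon$, an $\varepsilon$-approximate solution is found for any $\varepsilon\in(0,1)$ by minimizing $\lceil\sqrt{q/\varepsilon}\,\rceil^q$ convex quadratic functions over $\Omega$.*

*Proof.* Let $x^*$ minimize $f$ over $\Omega$. Since $v_j^Tx^*\in I_j$, some $z\in Z$ satisfies $|v_j^Tx^*-z_j|\le w_j/(2t)$ for all $j$. For this $z$,

$$
f(\hat x)\le f(x_z)\le F_z(x_z)\le F_z(x^*)\le f_{\min}+\sum_{j=1}^q\frac{w_j^2}{4t^2}. \tag{3.1}
$$

As $w_j^2\le4\Delta$, the last sum is at most $q\Delta/t^2\le\varepsilon\Delta$. $\square$

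For (QCQP), each $(\mathrm P_z)$ is a convex quadratically constrained quadratic program. Since $N(1)\le N(\kappa)$ for every $\kappa\ge1$, Theorem 3.1 implies all the bounds listed after (1.1). Those bounds do not count the computation of the ellipsoids. The main bound of [14] holds even if our preliminary programs are counted.

**Corollary 3.2.** *Suppose that the feasible set of* (QCQP) *is bounded and has an interior point. For any $\varepsilon\in(0,1)$, an $\varepsilon$-approximate solution can be found by solving at most*

$$
\left\lceil\sqrt{(m^2+m)q/\varepsilon}\,\right\rceil^q
$$

*convex programs in total, including those in the preprocessing.*

*Proof.* Let $\sigma=\sqrt{q/\varepsilon}>1$, so that $t=\lceil\sigma\rceil$. If $m\ge2$, then $\sqrt{m^2+m}\,\sigma>2\sigma>\sigma+1$. Hence $N(\sqrt{m^2+m})\ge(t+1)^q\ge t^q+q$.

If $m=1$, boundedness forces $A_1$ to be positive definite, so $\Omega=\{x:\ (x-x_0)^TA_1(x-x_0)\le r^2\}$ for some $x_0$ and $r>0$. Let $u$ be an eigenvector for the least eigenvalue of $Su=\lambda A_1u$, scaled so that $u^TA_1u=r^2$ and $v^Tu\ge0$. Then (2.2) is solved by $\bar x=x_0-u$ and $\bar y=x_0+u$. The preprocessing thus needs only linear algebra, and the count is $t^q\le N(\sqrt2)$. $\square$

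**Remark 3.3.** The subproblems are relaxations up to a constant. Put $\delta=\sum_jw_j^2/(4t^2)$. On the cell

$$
\left\{x\in\Omega:\ |v_j^Tx-z_j|\le w_j/(2t),\ j=1,\dots,q\right\},
$$

the function $F_z-\delta$ is exactly the secant underestimator of $f$ used in [12, 14]. By (3.1), the number $\min_{z\in Z}F_z(x_z)-\delta$ is a lower bound on $f_{\min}$ that lies within $\delta\le\varepsilon\Delta$ of $f(\hat x)$. One may also restrict each $(\mathrm P_z)$ to its cell and discard empty cells. The proof is unaffected, because $x^*$ lies in the cell chosen there.

**Remark 3.4.** The same estimate covers the particular algorithm of [14] when an ellipsoid pair with ratio $\kappa$ is supplied. In the coordinates used there, the ellipsoids are balls of radii $1$ and $\kappa$ about the origin, and $G$ is diagonal with negative entries $\lambda_1,\dots,\lambda_q$. Applying (2.1) to $\pm e_j$ gives $|\lambda_j|\le\Delta$. So $v_j=\sqrt{|\lambda_j|}\,e_j$ admits an interval of length $w_j=2\kappa\sqrt{|\lambda_j|}\le2\kappa\sqrt\Delta$. Now (3.1), with $t=\lceil\kappa\sqrt{q/\varepsilon}\,\rceil$ and the cells of Remark 3.3, gives (1.1). The ellipsoids thus serve only to bound the $w_j$, which Lemma 2.2 does without the factor $\kappa$.

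## 4. Conclusion

The relaxation complexity bound of Zhang and Xia follows from one exchange lemma and one chain of inequalities. For a compact convex feasible set with an interior point, the argument uses $q$ preliminary convex programs and $\lceil\sqrt{q/\varepsilon}\,\rceil^q$ convex quadratic subproblems. Neither number depends on the dimension or on the number of constraints. We have counted exactly solved convex programs and make no claim about bit complexity. It would be interesting to know whether an inexact exchange step gives a short proof of the continuous case of the Turing-model result in [6].

## References

[1] I.M. Bomze, M. Locatelli, Undominated d.c. decompositions of quadratic functions and applications to branch-and-bound approaches, Comput. Optim. Appl. 28 (2004) 227-245.

[2] S. Burer, F. Kılınç-Karzan, How to convexify the intersection of a second order cone and a nonconvex quadratic, Math. Program. 162 (2017) 393-429.

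[3] X. Cen, Y. Xia, A new global optimization scheme for quadratic programs with low-rank nonconvexity, INFORMS J. Comput. 33 (2021) 1368-1383.

[4] Y. Chen, Y. Xia, Standard quadratic programming is NP-hard with one negative direction, arXiv:2612.16731, 2026.

[5] M.T. Chu, R.E. Funderlic, G.H. Golub, A rank-one reduction formula and its applications to matrix factorizations, SIAM Rev. 37 (1995) 512-530.

[6] A. Del Pia, Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming, arXiv:2607.29386, 2026.

[7] M. Fu, Z.-Q. Luo, Y. Ye, Approximation algorithms for quadratic programming, J. Comb. Optim. 2 (1998) 29-50.

[8] R. Hildebrand, R. Weismantel, K. Zemmer, An FPTAS for minimizing indefinite quadratic forms over integers in polyhedra, arXiv:1507.00969, 2015.

[9] H. Luo, X. Bai, G. Lim, J. Peng, New global algorithms for quadratic programming with a few negative eigenvalues based on alternative direction method and convex relaxation, Math. Program. Comput. 11 (2019) 119-171.

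[10] P.M. Pardalos, S.A. Vavasis, Quadratic programming with one negative eigenvalue is NP-hard, J. Global Optim. 1 (1991) 15-22.

[11] S.A. Vavasis, Approximation algorithms for concave quadratic programming, In: C.A. Floudas, P.M. Pardalos (eds.), Recent Advances in Global Optimization, pp. 3-18, Princeton University Press, Princeton, 1992.

[12] S.A. Vavasis, Approximation algorithms for indefinite quadratic programming, Math. Program. 57 (1992) 279-311.

[13] T. Zhang, Y. Xia, Comment on "Approximation algorithms for quadratic programming", J. Comb. Optim. 44 (2022) 1099-1103.

[14] T. Zhang, Y. Xia, On the relaxation complexity of nonconvex quadratic global optimization, Commun. Optim. Theory 2024 (2024) 19.

[15] T. Zhang, Y. Xia, Sharp Dikin ellipsoid bounds at the analytic center of convex quadratic inequalities, arXiv:2612.34341, 2026.
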